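\documentclass[11pt,a4paper]{amsart}
\usepackage{amsmath,amsthm,amssymb}
\usepackage[margin=1.2in]{geometry}
\usepackage[hidelinks]{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}
\newtheorem{definition}{Definition}
\newtheorem{remark}{Remark}

\newcommand{\R}{\mathbb{R}}
\newcommand{\D}{\mathcal{D}}
\newcommand{\M}{\mathcal{M}}
\newcommand{\W}{\mathcal{W}}

\begin{document}

\title[On Manifold Hypothesis: Embedding Using a Triangular Map]{On Manifold Hypothesis: Nested Submanifold Embedding Using One Triangular Map}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
Let a dataset of $n$ points be given in $\R^d$. Ghojogh, Karray, and Crowley argued that it lies on a smooth orientable hypersurface, shaped as a strip loop or as an unbounded strip, which contains a spherical cap around every data point. They also placed it on nested submanifolds of all dimensionalities $1,\dots,d-1$. Their argument uses surgery, connecting cylinders, and induction. In this paper, we prove the whole statement with one formula. We write down a triangular map of $\R^d$, together with its inverse, and pull back a standard strip or loop. Nothing is glued, so there are no seams to smooth and no self-intersections to exclude, and all dimensionalities are obtained together. The proof uses only linear algebra, bump functions, and the fact that a sphere is locally a graph. The spheres may be prescribed arbitrarily, and the assumption $n>d$ is not needed.
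\end{abstract}

\maketitle

\section{Introduction}

Given finitely many points in $\R^d$, can we pass a connected submanifold of any lower dimensionality through them, while also choosing its global topology and its shape near the points? This question comes from the manifold hypothesis of machine learning. The statistical form of that hypothesis asks for a manifold of controlled volume and reach near the data \cite{FMN}. The form considered here asks for a manifold containing the data exactly.

Ghojogh, Karray, and Crowley \cite{GKC} treat the exact form. They fit a hypersphere at each data point, cut a small cap from it, and join the caps by halved cylinders into a loop or an unbounded strip. They sketch proofs that the result is smooth, orientable, and free of self-intersections, and they repeat the construction to lower the dimensionality.

Two classical methods are also relevant. The first moves a standard manifold onto the data by a general theorem. Transitivity of the diffeomorphism group on $n$-tuples \cite{MV} matches the points, and the disc theorem of Palais and Cerf \cite{Pal,Cerf} can also match the caps. The second method, which is folklore and is the closest to ours, chooses a coordinate that separates the points and takes the graph of an interpolating function. It gives neither the caps nor the loop.

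Our proof builds on the second method, and its ingredients are not new. Combining generic coordinates with shears is standard in complex analysis, both for moving points \cite{RR} and for prescribing jets \cite{For}; see \cite{JMM} for a recent real algebraic use. In machine learning, shears are called additive coupling layers \cite{DKB}. Our contribution is the observation that one more shear, by the difference between the heights of the caps and the height of a model curve, supplies the caps and both topologies at once. This replaces the entire construction of \cite{GKC}.

Section \ref{sec:def} contains the background, and Section \ref{sec:emb} contains the theorem and its proof. An example is worked out in Section \ref{sec:ex}. Sections \ref{sec:geo} and \ref{sec:low} read off the geometrical characteristics and the lower dimensionalities. Section \ref{sec:dis} compares the proofs and discusses the meaning of the result, and Section \ref{sec:con} concludes.

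\section{Definitions and Background}\label{sec:def}

Throughout, $d\ge2$ and smooth means $C^\infty$. Manifolds, boundaries, and embeddings are as in \cite{Lee}.

\subsection{Dataset and Hyper-caps}

\begin{definition}[Dataset and hyper-caps \cite{GKC}]\label{def:cap}
A dataset is a set $\D=\{x_1,\dots,x_n\}\subset\R^d$ of $n\ge1$ distinct points. If $S_i$ is a hypersphere through $x_i$ and $\delta>0$ is small, the set $\{x\in S_i : \|x-x_i\|\le\delta\}$ is a hyper-cap at $x_i$.
\end{definition}

The osculating hypersphere of \cite{GKC} is the sphere through $x_i$ and the points $(1-\varepsilon)x_i+\varepsilon x_{i,j}$, where $x_{i,1},\dots,x_{i,d}$ are the nearest neighbors of $x_i$. Here $\varepsilon$ must be kept positive, since the sphere shrinks to a point as $\varepsilon\to0$. We allow any sphere through $x_i$, so this choice is covered whenever it is defined.

\subsection{Standard Strips and Loops}

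We write points of $\R\times\R^{d-2}\times\R$ as $(t,y,z)$; if $d=2$, the variable $y$ is absent. For $0\le m\le d-2$, let $B^m$ be the closed unit ball of the subspace $\R^m\times\{0\}\subseteq\R^{d-2}$. In particular, $B^0=\{0\}$.

\begin{definition}[Standard loop and standard strip]\label{def:model}
Define a curve $C$ in the $(t,z)$-plane and its height function $g:(-1,1)\to\R$ in one of two ways:
\begin{align*}
\text{loop:}&\quad C=\{t^2+z^2=1\}, & g(t)&=\sqrt{1-t^2};\\
\text{strip:}&\quad C=\{z=0\}, & g(t)&=0.
\end{align*}
For $1\le k\le d-1$, the standard $k$-dimensional loop or strip is
\[
\M_k:=\{(t,y,z) : (t,z)\in C,\ y\in B^{k-1}\}\cong C\times B^{k-1}.
\]
\end{definition}

The loop and the strip correspond to the first and second approaches of \cite{GKC}, respectively.

\subsection{Two Elementary Facts}

\begin{lemma}[Avoiding subspaces]\label{lem:avoid}
A finite-dimensional real vector space is not a finite union of proper subspaces.
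\end{lemma}
\begin{proof}
Every proper subspace has Lebesgue measure zero.
\end{proof}

\begin{lemma}[Extension from finitely many points]\label{lem:ext}
Let $p_1,\dots,p_n\in\R^m$ be distinct, and let $h_i$ be a smooth $\R^\ell$-valued function defined near $p_i$. Then some smooth $h:\R^m\to\R^\ell$ equals $h_i$ near $p_i$ for every $i$.
\end{lemma}
\begin{proof}
Take disjoint closed balls centered at the $p_i$, inside the open domains of the $h_i$. Let $\chi_i$ be a smooth bump function that is supported in the $i$-th ball and equals $1$ near $p_i$ \cite[Chapter 2]{Lee}. Put $h=\sum_i\chi_ih_i$, extending each term by zero.
\end{proof}

\section{Hypersurface Embedding}\label{sec:emb}

\begin{theorem}\label{thm:main}
Let $\D=\{x_1,\dots,x_n\}\subset\R^d$ be a dataset. For each $i$, let $S_i$ be a hypersphere through $x_i$, or any other smooth embedded hypersurface without boundary through $x_i$. Choose either the loop or the strip. Then there is a diffeomorphism $\Phi$ of $\R^d$ such that the sets $\W_k:=\Phi^{-1}(\M_k)$ satisfy
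\[
\D\subset\W_1\subset\W_2\subset\dots\subset\W_{d-1},
\]
and $\W_{d-1}$ coincides with $S_i$ in a neighborhood of $x_i$ for every $i$.
\end{theorem}

In particular, the hypersurface $\W_{d-1}$ contains all the hyper-caps of Definition \ref{def:cap} once $\delta$ is small enough. The rest of this section proves the theorem.

\subsection{Main Idea}

Subtracting from one coordinate a function of the other coordinates is always invertible, however large or oscillating the function is. We use one such subtraction to make $y$ vanish at the data points, and another to bring every cap to the height $g(t)$. The standard loop or strip then passes through all the caps.

\subsection{Choosing the Coordinates}

Let $\nu_i\ne0$ be normal to $S_i$ at $x_i$. By Lemma \ref{lem:avoid}, choose $u\in\R^d$ outside the hyperplanes $(x_i-x_j)^\perp$, $i\ne j$, and outside the lines $\R\nu_i$. Scale it so that $|u^\top x_i|<1$ for all $i$. As no $\nu_i$ is parallel to $u$, each $u^\perp\cap\nu_i^\perp$ is a proper subspace of $u^\perp$. Hence, the same lemma gives $v\in u^\perp$ with $v^\top\nu_i\ne0$ for all $i$.

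Take linear coordinates $(t,y,z)$ in which $t=u^\top x$ and the $z$-axis is spanned by $v$. Write $x_i=(t_i,y_i,z_i)$. The numbers $t_i$ are distinct and lie in $(-1,1)$. The $z$-direction is not tangent to $S_i$ at $x_i$, so near $x_i$ the hypersurface $S_i$ is the graph
\begin{equation}\label{eq:graph}
z=f_i(t,y)
\end{equation}
of a smooth function. For a sphere, this follows by solving a quadratic equation; in general, it is the implicit function theorem.

\subsection{The Triangular Map}

By Lemma \ref{lem:ext}, there are smooth maps $a:\R\to\R^{d-2}$ and $b:\R^{d-1}\to\R$ such that, for all $i$,
\begin{equation}\label{eq:ab}
a(t_i)=y_i,\qquad b(t,y)=f_i(t,y)-g(t)\ \text{ near }(t_i,y_i).
\end{equation}
Define
\begin{equation}\label{eq:phi}
\boxed{\ \Phi(t,y,z):=\bigl(t,\ y-a(t),\ z-b(t,y)\bigr).\ }
\end{equation}
This is a diffeomorphism, because it has the smooth inverse
\[
(t,y,z)\mapsto\bigl(t,\ y+a(t),\ z+b(t,y+a(t))\bigr).
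\]

\subsection{The Embedded Hypersurface}

The $\W_k$ are nested because the $\M_k$ are. Since $z_i=f_i(t_i,y_i)$, Eq.~\eqref{eq:ab} gives
\[
\Phi(x_i)=(t_i,0,g(t_i))\in\M_1,
\]
so $\D\subset\W_1$. Near the point $(t_i,0,g(t_i))$, the condition $y\in B^{d-2}$ holds automatically, and $\M_{d-1}$ is given by the single equation $z=g(t)$. Therefore, near $x_i$, the set $\W_{d-1}$ is given by
\[
z-b(t,y)=g(t).
\]
By Eq.~\eqref{eq:ab}, this is Eq.~\eqref{eq:graph}, the equation of $S_i$. This proves Theorem \ref{thm:main}. \qed

\section{A Numerical Example}\label{sec:ex}

We use the planar dataset of \cite{GKC}, namely $x_1=[0,0]^\top$, $x_2=[0,1]^\top$, and $x_3=[1,0]^\top$, with $\varepsilon=1/2$. Then $S_i$ is the circumcircle of the three points, shrunk toward $x_i$ by the factor $1/2$. If $x^1$ and $x^2$ denote the original coordinates, we may take
\[
t=(x^1+2x^2)/4,\qquad z=(2x^1-x^2)/4.
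\]
The points become $(0,0)$, $(1/2,-1/4)$, and $(1/4,1/2)$. Near them, the circles are the graphs of
\begin{align*}
f_1(t)&=\tfrac1{16}\Bigl(1-\sqrt{10-(16t-3)^2}\Bigr),\\
f_2(t)&=\tfrac1{16}\Bigl(-1-\sqrt{10-(16t-7)^2}\Bigr),\\
f_3(t)&=\tfrac1{16}\Bigl(5+\sqrt{10-(16t-5)^2}\Bigr).
\end{align*}
Let $\chi$ be a bump function supported in $[-0.01,0.01]$ and equal to $1$ near $0$, and put
\[
b(t)=\sum_{i=1}^3\chi(t-t_i)\bigl(f_i(t)-g(t)\bigr).
\]
With $g(t)=\sqrt{1-t^2}$, we obtain the closed curve $t^2+(z-b(t))^2=1$. With $g=0$, we obtain the unbounded curve $z=b(t)$. Both are smooth and embedded, and both contain an arc of $S_i$ around each $x_i$.

\section{Geometrical Characteristics of the Embedded Submanifolds}\label{sec:geo}

\begin{proposition}[On smoothness, injectivity, topology, and orientability]\label{prop:smooth}
Each $\W_k$ is a smoothly embedded copy of $C\times B^{k-1}$, so it has no self-intersections. It is connected and orientable. It has nonempty boundary exactly when $k\ge2$, and no data point is on its boundary.
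\end{proposition}
\begin{proof}
These statements hold for $\M_k$ and the points $(t_i,0,g(t_i))$, and the diffeomorphism $\Phi^{-1}$ preserves them.
\end{proof}

\begin{corollary}[On boundedness and compactness]
The loop $\W_k$ is compact and bounded. The strip $\W_k$ is non-compact and goes to infinity at both ends.
\end{corollary}
\begin{proof}
The loop is a continuous image of the compact set $\M_k$. On the strip, $t$ takes every real value, because $\Phi$ preserves $t$.
\end{proof}

\begin{remark}[On two statements in \cite{GKC}]
Two of the characteristics listed in \cite{GKC} need qualification. First, the hypersurface has a boundary only if $d\ge3$, since a circle or a line has none. Second, the loop is said there to be non-compact because it has a boundary. That inference is invalid, as a closed annulus shows.

A non-compact loop is nevertheless available for $k\ge2$. In Definition \ref{def:model}, delete the boundary point $(1,0,\dots,0)$ from $B^{k-1}$. The cross-section stays convex and keeps the opposite boundary point, but it is no longer compact. The proof of Theorem \ref{thm:main} is unchanged and gives a bounded, non-compact, orientable loop with boundary.
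\end{remark}

\section{Extension to Lower Submanifold Dimensionalities}\label{sec:low}

The pyramid of submanifolds, which is built by induction in \cite{GKC}, needs no further construction here.

\begin{corollary}[Manifold hypothesis in every dimensionality]
Every dataset in $\R^d$ lies on connected, orientable, smooth embedded submanifolds of dimensionalities $1,\dots,d-1$, each a hypersurface in the next. They can be chosen to be all loops or all unbounded strips.
\end{corollary}
\begin{proof}
Apply Theorem \ref{thm:main} with any spheres $S_i$, and use Proposition \ref{prop:smooth}. Since $\M_k$ is a hypersurface in $\M_{k+1}$, the same holds for $\W_k$ in $\W_{k+1}$.
\end{proof}

\begin{remark}
For the strip, the interior of $\W_k$ contains $\D$ and is diffeomorphic to $\R^k$. This gives the $k$-dimensional representation of the data used in \cite{GKC}. If one wants to prescribe new hyper-caps in that representation, Theorem \ref{thm:main} applies again in $\R^k$ for every $k\ge2$.
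\end{remark}

\section{Discussions on the Proof and the Structure of Data}\label{sec:dis}

\subsection{Discussion on the Simplicity of the Proof}

A proof by gluing must order the caps, route disjoint connectors, match all derivatives along the seams, and close the loop without a twist. These steps are only sketched in \cite{GKC}, and completing them takes work; for example, a union of smooth pieces can have corners. None of them arises in our proof, where the displayed inverse of $\Phi$ takes their place.

A proof by the disc theorem \cite{Pal,Cerf} is brief only if that theorem is quoted. Its usual proof deforms an embedding to its derivative, uses the connectedness of the group of matrices with positive determinant, and extends isotopies by integrating vector fields \cite[Chapter 8]{Hir}. The transitivity proof in \cite{MV}, which handles only the points, also uses flows. Our proof needs no isotopy or differential equation.

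The gain in simplicity concerns the full statement. If one gives up both the caps and the loop, our argument reduces to the folklore graph argument, and we claim no improvement for that weaker statement.

\subsection{Discussion on the Structure of Data}

Theorem \ref{thm:main} applies to every dataset, including a sample of white noise. Taking the $S_i$ to be hyperplanes even makes the hypersurface flat near all the data points. Thus, the existence of such a submanifold is not evidence of structure in the data. The theorem gives no bound on reach or volume, which are the quantities constrained in \cite{FMN}. The need for such constraints is also pointed out in \cite{BH} and, for intrinsic distances, in \cite{LLL}.

\section{Conclusion}\label{sec:con}

We proved that every dataset in $\R^d$ lies on nested smooth loops, and on nested smooth strips, of all dimensionalities below $d$, where the hypersurface contains a small cap of any prescribed sphere through each data point. All of these are preimages of standard loops or strips under the triangular map \eqref{eq:phi}, and they inherit their geometrical characteristics through it.

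\end{document}
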